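# The Price of Score Equivalence in Learning Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much code length a decomposable criterion must give up in order to treat equivalent Bayesian network structures equally. Compared to factorized normalized maximum likelihood (fNML), the score equivalent criteria BDeu and quotient NML can lose an amount exponential in the number $k$ of parents. We show that $2\log k+O(1)$ nats per node are enough, for every sample size and every data set, even if the result must be a probability distribution. The construction applies to every regular normalized criterion, and for this class the bound is sharp. Applied to fNML, it yields a consistent criterion at an additional cost of $\log\log k$. The expensive property turns out to be regularity. Every regular, score equivalent code loses exponentially much, and if it is also normalized, it gives all structures the same score.

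## 1 INTRODUCTION

The minimum description length principle selects the Bayesian network structure that gives the data the shortest code. Its canonical code is the normalized maximum likelihood (NML) distribution (Shtarkov, 1987). Search algorithms, however, need a score that is a sum of one term per node, and NML is not of this form.

Two substitutes have been proposed. Factorized NML (fNML; Silander et al., 2008) is a probability distribution on the data, and it charges only for parent configurations that occur. It is also *regular* in the sense of Suzuki (2017): it never rewards parents that do not improve the fit. But it is not *score equivalent*, since it can separate graphs that state the same independencies. Silander et al. (2018) introduced quotient NML (qNML) to remove this defect, and they proved that both criteria are regular. In exchange, qNML need not be a distribution, and it charges for every row of a conditional probability table. The Bayesian score BDeu is a score equivalent distribution, but it is not regular.

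This leaves open which of these sacrifices are necessary. Can one criterion have all the properties? Can a score equivalent criterion compress as well as fNML?

In this paper we answer both questions. We give a transformation that makes fNML, or any other regular normalized criterion, score equivalent while keeping it normalized. It lengthens the code of a node with $k$ parents by at most $2\log k+O(1)$ nats, whatever the data and the sample size, and the factor 2 cannot be improved in general. If regularity must also be kept, the loss becomes exponential in $k$ and exact normalization becomes impossible. Thus the two defects of qNML cannot be removed by a better design.

We first fix the definitions and review the existing criteria. We then construct the new criterion, *exchangeable NML* (eNML), and prove its properties. Finally, we turn to regularity and to computation time.

## 2 BAYESIAN NETWORKS AND CODES

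### 2.1 Local Scores

The data matrix $D$ has $N$ rows and one column for each variable. A column of arity $r$ is an element of $\Omega_r=\{1,\ldots,r\}^N$, where $2\le r\le R$. Columns of different arities are regarded as different. The word *binary* refers to the case $R=2$. Logarithms are natural.

A tuple of columns $y=(y_1,\ldots,y_k)$ divides the rows into blocks on which it is constant. We call this partition $\pi(y)$. We write $L(y)$ for the maximized multinomial likelihood of the rows of $y$. Then $L(x\mid y)=L(y,x)/L(y)$ is the maximized likelihood of a child $x$ with parents $y$.

A *criterion* $Q$ assigns, for each $N$, a positive number $Q(x\mid y)$ to every column $x$ and tuple $y$, symmetrically in the entries of $y$. It scores a directed acyclic graph $G$ with parent sets $G_i$ by the logarithm of
$$P_Q(D;G)=\prod_i Q(D_i\mid D_{G_i}).$$
Decomposability is thus part of the definition. As in BIC, BDeu, fNML and qNML, a local score sees neither the names of the variables nor their total number.

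Let $C(m,r)$ be the sum of $L(x)$ over $x\in\{1,\ldots,r\}^m$. The fNML criterion is
$$Q^{\rm f}(x\mid y)=\frac{L(x\mid y)}{\prod_{B\in\pi(y)}C(|B|,r)},\qquad x\in\Omega_r .$$
We use the standard facts that $\log C(m,r)=\frac{r-1}{2}\log m+O(1)$ for fixed $r$, that $C(m,2)\sim\sqrt{\pi m/2}$, and that $\max(2,\sqrt{m/2})\le C(m,2)\le m+1$.

### 2.2 Desirable Properties

**Definition 1.** A criterion $Q$ is

- *score equivalent* if Markov equivalent graphs always receive equal scores;
- a *code* if $\sum_D P_Q(D;G)\le1$ for all graphs and arities, and *normalized* if equality always holds;
- *regular* if $Q(x\mid y,z)\le Q(x\mid y)$ for all tuples $y,z$ with $L(x\mid y,z)=L(x\mid y)$;
- *partition-based* if $Q(x\mid y)$ depends on $y$ only through $\pi(y)$.

The third condition is Suzuki's, since $-N^{-1}\log L(x\mid y)$ is the empirical conditional entropy. Besides fNML, the partition-based criteria include K2 (Cooper and Herskovits, 1992) and BDs (Scutari, 2016).

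For a criterion $Q$, let $f(y)=\prod_{i}Q(y_i\mid y_1,\ldots,y_{i-1})$ be its value on a complete graph. Then $Q(x\mid y)=f(y,x)/f(y)$.

**Lemma 1.**

(a) $Q$ is score equivalent if and only if $f$ is symmetric.

(b) $Q$ is a code if and only if $\sum_{x\in\Omega_r}Q(x\mid y)\le1$ for all $y$ and $r$. It is normalized if and only if all these sums equal one.

(c) Every regular normalized criterion is partition-based.

*Proof.* (a) Complete graphs are equivalent to each other, so symmetry is necessary. If $f$ is symmetric, the two ends $x,z$ of a covered arc with common parents $y$ contribute $f(y,x,z)/f(y)$ in either orientation. Equivalent graphs are connected by reversals of covered arcs (Chickering, 1995).

(b) Sufficiency follows by summing out one sink at a time. For necessity, let $s(y)$ be the sum in question. Take a complete graph on $k$ variables and add $t$ children of arity $r$, each having exactly those $k$ parents. The total mass is $\sum_y f(y)s(y)^t$. If this is at most one for every $t$, then $s\le1$. If it equals one for $t=0,1,2$, then $\sum_yf(y)(s(y)-1)^2=0$.

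(c) Let $\pi(y)=\pi(z)$. Regularity gives $Q(x\mid y,z)\le Q(x\mid y)$ for every $x$. Both sides sum to one, so they are equal. The same holds with $y$ and $z$ exchanged. ∎

**Definition 2.** The *price* of a criterion $Q^*$ against $Q$ at in-degree $k$ is
$$p_k(N)=\max_{x,\;|y|=k}\log\frac{Q(x\mid y)}{Q^*(x\mid y)},\qquad p_k=\sup_Np_k(N).$$

For all data and all graphs, the code length under $Q^*$ then exceeds that under $Q$ by at most $\sum_ip_{|G_i|}$.

### 2.3 What the Known Criteria Give Up

Each criterion in Table 1 lacks exactly one of four properties. NML counts as regular because its normalizing sum cannot decrease when arcs are added.

*Table 1: Properties of four criteria.*

| | decomposable | score equivalent | normalized | regular |
|---|---|---|---|---|
| NML | no | yes | yes | yes |
| fNML | yes | no | yes | yes |
| qNML | yes | yes | no | yes |
| BDeu | yes | yes | yes | no |

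Both BDeu and qNML have a high price against fNML, already for binary data. Suppose each of the $2^k$ parent configurations occurs twice, once with each value of the child. Then fNML gives each block probability $1/10$, while BDeu with equivalent sample size $\alpha$ gives it at most $\alpha2^{-k-2}$. So BDeu has $p_k\ge2^k\log(2^{k+1}/(5\alpha))$. The qNML criterion is $L(x\mid y)\,C(N,2^k)/C(N,2^{k+1})$. With constant parent columns it loses $\frac{2^k-1}{2}\log N+O(1)$, so $p_k=\infty$ for $k\ge1$.

One might suspect that there is little room for improvement. For marginal likelihoods, likelihood equivalence and parameter independence force Dirichlet priors (Heckerman et al., 1995; Geiger and Heckerman, 1997). A code, however, need not be such a marginal likelihood. The quotient form in Lemma 1(a) is well known (Geiger and Heckerman, 2002; Cussens et al., 2017; Suzuki, 2017; Silander et al., 2018), and our task is to choose $f$.

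Two earlier ideas guide this choice. Dependency networks obtain a joint law from incompatible conditionals by running a Markov chain (Heckerman et al., 2000). The symmetry of algorithmic information (Gács, 1974) rests on a semimeasure that dominates both its own extensions and its own marginals. To our knowledge, the price of score equivalence has not been bounded before. Table 2 summarizes our bounds.

*Table 2: The price against binary fNML. Lower bounds refer to $\max_{j\le k}p_j$ for large $k$.*

| Required besides score equivalence | lower bound | upper bound |
|---|---|---|
| code | $\log k-O(1)$ | $\log k+O(1)$ |
| normalized | $\log k-O(1)$ | $2\log k+O(1)$ |
| normalized and consistent | $\log k-O(1)$ | $2\log k+\log\log k+O(1)$ |
| regular code | $2^{k-7}/(k+1)$ | $2^k\log(8+2\log N)$ |

## 3 EXCHANGEABLE NML SCORE

We begin by describing all the available candidates.

**Proposition 1.** A criterion is normalized and score equivalent if and only if, for each $N$, there are random probability distributions $\mu_r$ on $\Omega_r$ such that
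$$f(y)=\mathbb E\prod_{i=1}^k\mu_{r_i}(y_i)\qquad\text{whenever }y_i\in\Omega_{r_i}.\tag{1}$$

*Proof.* By Lemma 1, the two properties say that $f$ is symmetric and that $\sum_{x\in\Omega_r}f(y,x)=f(y)$. Formula (1) implies both. Conversely, such an $f$ gives the finite-dimensional laws of a family of infinitely many columns of each arity, exchangeable within each arity. De Finetti's theorem for partially exchangeable sequences (see Aldous, 1985) says that these columns are conditionally independent, with one law for each arity. This is (1). ∎

Note that the exchangeable objects here are the columns. We need a law under which the next column, given any earlier ones, has a substantial chance of being drawn from $Q$.

### 3.1 Score Equivalence Has a Logarithmic Price

**Theorem 1.**

(a) Every code $Q$ has a score equivalent code with price $p_k\le\log(k+1)+\log(16R)$ against it.

(b) Let $Q$ be normalized and partition-based, and let $1\ge\gamma_0\ge\gamma_1\ge\cdots>0$. There is a normalized, score equivalent criterion $Q^*$ such that, for all $N$, all $x$ and all $k$-tuples $y$,
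$$Q^*(x\mid y)\ \ge\ \frac{\gamma_k}{64eR^2(k+1)^2}\,Q(x\mid y).\tag{2}$$
In particular, the choice $\gamma_k=1$ gives $p_k\le2\log(k+1)+2\log R+6$.

*Proof.* (a) Run a random walk on tuples, starting from the empty one. From $y$, for each arity $r$ with probability $1/(4R)$, draw $x\in\Omega_r$ from $Q(\cdot\mid y)$ and insert it at a uniformly random position. With probability $1/4$, delete the last entry if there is one. In all other cases, stop.

Let $g(y)$ be the expected number of visits to $y$. It is positive and finite. It is also symmetric, because both moves preserve symmetry of measures on tuples. One step of the walk gives
$$g(y)\ge\frac14\sum_xg(y,x),\qquad g(y,x)\ge\frac{g(y)\,Q(x\mid y)}{4R(k+1)}.$$
By Lemma 1, the criterion $g(y,x)/(4g(y))$ has the required properties.

(b) We now need an exact representation (1). We will draw a random dictionary of columns and then sample from the dictionary.

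*The dictionary.* Let $o_r\in\Omega_r$ be the all-ones column, and let $O=\{o_2,\ldots,o_R\}$. A dictionary is a set $T$ of columns outside $O$. Write $m_r(T)=|T\cap\Omega_r|$. Run a walk on dictionaries, starting from $\emptyset$. From $T$ there are two moves for each arity $r$:

- *Birth*, with probability $\gamma_{|T|}/(4R)$. Draw $x\in\Omega_r$ from $Q(\cdot\mid T)$ and add it to $T$. Stop if $x\in T\cup O$.
- *Death*, with probability $1/(4R)$. Remove a uniformly random member of $T\cap\Omega_r$. Stop if there is none.

With the remaining probability, which is at least $1/2$, the walk stops. Let $g(T)$ be the expected number of visits to $T$, and put
$$\nu(T)=\frac{g(T)}{(4R)^{|T|}\prod_rm_r(T)!},\qquad Z=\sum_T\nu(T)\in[1,2].$$

Fix a dictionary $S$ and write $m_r=m_r(S)$. For $x\in\Omega_r$ outside $S\cup O$, the walk moves from $S\cup\{x\}$ to $S$ with probability $1/(4R(m_r+1))$. It moves from $S$ to $S\cup\{x\}$ with probability $\gamma_{|S|}Q(x\mid S)/(4R)$. Therefore
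$$\sum_{x\notin S\cup O}\nu(S\cup\{x\})\le\nu(S),\qquad \nu(S\cup\{x\})\ge\frac{\gamma_{|S|}\,Q(x\mid S)}{16R^2(m_r+1)}\,\nu(S).\tag{3}$$
Iterating the first inequality $t$ times counts each superset with $t$ additional members $t!$ times. Hence
$$\sum_{T\supseteq S}\nu(T)\le e\,\nu(S).\tag{4}$$

*The criterion.* Draw $T$ with probability $\nu(T)/Z$. Independently for each $r$, draw $\mu_r$ uniformly from the simplex of distributions on $(T\cap\Omega_r)\cup\{o_r\}$. Define $f$ by (1) and put $Q^*(x\mid y)=f(y,x)/f(y)$. Since $\nu>0$, we have $f>0$. By Proposition 1, $Q^*$ is normalized and score equivalent.

*The bound.* Suppose that $y$ has $k_r$ entries of arity $r$ and contains the column $s$ exactly $n_s$ times. Let $S$ be the set of its columns outside $O$. Given $T$, the probability of $y$ is zero unless $T\supseteq S$. In that case it is the Dirichlet integral
$$W(y\mid T)=\prod_sn_s!\ \prod_r\frac{m_r(T)!}{(m_r(T)+k_r)!}.$$
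This does not increase as $T$ grows, so (4) yields
$$\nu(S)W(y\mid S)\le Zf(y)\le e\,\nu(S)W(y\mid S).\tag{5}$$
Thus the smallest possible dictionary determines $f(y)$ up to the factor $e$.

Let $x\in\Omega_r$, and note that $m_r\le k_r\le k$. If $x\in S\cup O$, then (5) gives
$$Q^*(x\mid y)\ge\frac{n_x+1}{e(m_r+k_r+1)}\ge\frac1{e(2k+1)},$$
which implies (2). Otherwise, (5) and (3) give
$$Q^*(x\mid y)\ge\frac1e\cdot\frac{\gamma_{|S|}\,Q(x\mid S)}{16R^2(m_r+1)}\cdot\frac{m_r+1}{(m_r+k_r+1)(m_r+k_r+2)}.$$
Here $\gamma_{|S|}\ge\gamma_k$, and $Q(x\mid S)=Q(x\mid y)$ because $\pi(S)=\pi(y)$. This proves (2). ∎

**Definition 3.** The *eNML criterion* is the criterion $Q^*$ obtained from fNML with $\gamma_k=1/\log(k+e)$.

Its price against fNML is at most $2\log(k+1)+\log\log(k+e)+2\log R+6$. Its constants are fixed, and it has no parameter to be tuned to the data.

### 3.2 eNML Is Consistent

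Short code lengths alone do not make a good criterion, since superfluous arcs must also be penalized. The danger comes from columns that are born and later die, as they act like hidden variables. We let $\gamma_k$ tend to zero in order to control them.

**Theorem 2.** Fix $R$, a number $\varepsilon>0$, and arities $r_1,\ldots,r_k$ with product $q$. Uniformly over tuples $y$ in which each of the $q$ configurations occurs at least $\varepsilon N$ times, eNML satisfies
$$\log f(y)=\log L(y)-\frac{q-1}2\log N+O(\log\log N).\tag{6}$$
Consequently, if the rows are drawn independently from a strictly positive distribution faithful to $G$, then with probability tending to one the maximizers of eNML are exactly the graphs equivalent to $G$.

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 2.** Partition at most $N$ rows into at most $J$ blocks, and draw a column of arity $r$ from fNML given this partition. If $a_1,\ldots,a_r\ge u\ge1$, the probability that the column has value counts $a_1,\ldots,a_r$ is at most $(c_rJ\log(N+2)/u)^{r-1}$, where $c_r$ depends only on $r$.

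*Proof of Theorem 2.* The lower bound in (6) follows from (2) and the growth of $C(m,r)$, because $\sum_ir_1\cdots r_{i-1}(r_i-1)=q-1$.

For the upper bound, let $\mathcal T$ be the set of tuples with the same joint counts as $y$. Stirling's formula gives $|\mathcal T|\asymp N^{-(q-1)/2}/L(y)$. The construction is invariant under row permutations, so $f$ is constant on $\mathcal T$. The columns of any $y'\in\mathcal T$ are distinct and nonconstant. By (5), $f(y')\le e\,g(\{y'_1,\ldots,y'_k\})$. It therefore suffices to prove
$$\sum_{y'\in\mathcal T}g(\{y'_1,\ldots,y'_k\})=O\big((\log N/N)^{q-1}\big).\tag{7}$$

A *plan* of length $t$ specifies the kind (birth or death) and the arity of each of $t$ moves. It determines the size of the dictionary at all times. There are at most $(2R)^t$ plans. If the largest size in a plan is $K$, the product of its move probabilities is at most $(4R)^{-t}\gamma_0\cdots\gamma_{K-1}$.

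Suppose that the dictionary at time $t$ consists of the columns of some $y'\in\mathcal T$. There are at most $t^k$ choices for the most recent birth times of $y'_1,\ldots,y'_k$. Fix these times and the plan.

When one of these columns is born, those born before it are in the dictionary. The new column is therefore drawn from fNML on a partition that refines theirs and has at most $R^K$ blocks. Within each of their configurations it must produce prescribed counts, all at least $\varepsilon N$. Given the past, different configurations are independent. We apply Lemma 2 to each configuration at each of the $k$ births. In any order of births, the exponents add up to $q-1$.

Hence, for a constant $c$, the left side of (7) is at most
$$\sum_{t,K}t^k\,2^{-t}\,\gamma_0\cdots\gamma_{K-1}\left(\frac{cR^K\log N}{N}\right)^{q-1}.$$
The series converges because $\gamma_K\to0$. This proves (6).

Under a strictly positive distribution, the hypothesis on the counts holds for every set of variables, for some $\varepsilon>0$, with probability tending to one. Then eNML and BIC differ by $O(\log\log N)$ on every graph. Consider a graph that is not equivalent to $G$. If it cannot represent the distribution, it loses an amount of order $N$. Otherwise it has more parameters than $G$ (Chickering, 2002) and gains only $O_P(1)$ in log-likelihood. In both cases its BIC is lower by at least $\frac12\log N-O_P(1)$, and the claim follows. ∎

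### 3.3 The Price Cannot Be Lowered

Both parts of Theorem 1 are sharp up to an additive constant. For the first part, fNML itself is a worst case.

**Theorem 3.** There is an absolute constant $c$ such that the following hold for binary criteria.

(a) Against fNML, every score equivalent code has $p_0+\cdots+p_{k-1}\ge\log k!-c$ for all $k$.

(b) Let $b_0,b_1,\ldots$ be finite. Suppose that for every regular normalized criterion there is a normalized, score equivalent criterion with $p_j\le b_j$ for all $j$. Then $b_k\ge2\log k-c$ for all $k\ge1$.

*Proof.* Part (a) holds because the order in which fNML generated its columns can be recovered from the data. The details are in Appendix B.

For (b), we first note that there is an $\eta\in(0,1)$ with
$$C(a+b,2)\le(1-\eta)\,C(a,2)\,C(b,2)\qquad\text{for all }a,b\ge1.\tag{8}$$
Indeed, the ratio $C(a+b,2)/(C(a,2)C(b,2))$ is always below one. This is because maximizing the likelihood separately on two parts never lowers it and sometimes raises it. Moreover, for $a\le b$ and $b\to\infty$, the ratio is at most $(\sqrt2+o(1))/2$.

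*A tree of parent sets.* Fix $k$ and a depth $d$. Start from a set of symbols $S_0=\{a_1,\ldots,a_k\}$. For each node $S$ of depth less than $d$, create a new symbol $h(S)$ and give $S$ the $k$ children $(S\setminus\{s\})\cup\{h(S)\}$, $s\in S$. All nodes are different sets, since the newest symbol of a child identifies its parent. Also put $h(\{a_1,\ldots,a_j\})=a_{j+1}$ for $0\le j<k$. Call a set *special* if $h$ is defined on it.

Realize the symbols as binary columns with two properties. First, every joint configuration occurs, so that different sets generate different partitions. Second, for each special $S$, the proportions of ones of $h(S)$ in the blocks of $\pi(S)$ are pairwise different. The second requirement excludes finitely many proper algebraic subsets of the probability simplex. So a positive rational distribution satisfies it, and we choose $N$ to clear its denominators.

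*A regular criterion.* At this sample size, define
$$Q(x\mid y)=(1-\eta)\,Q^{\rm f}(x\mid y)+\eta\,\mathbf 1[x=h(S)]$$
if $\pi(y)=\pi(S)$ for a special $S$. In all other cases let $Q=Q^{\rm f}$. This criterion is normalized.

To check regularity, let $L(x\mid y,z)=L(x\mid y)$. If $\pi(y,z)=\pi(y)$, the two scores agree. Otherwise $x$ has the same proportion of ones in two blocks of $\pi(y,z)$, so the indicator does not contribute to $Q(x\mid y,z)$. By (8),
$$Q(x\mid y,z)\le Q^{\rm f}(x\mid y,z)\le(1-\eta)\,Q^{\rm f}(x\mid y)\le Q(x\mid y).$$

*Growth along the tree.* Let $f$ belong to a normalized, score equivalent criterion with $p_j\le b_j$ against $Q$. By Proposition 1, $f(S)=\mathbb E\prod_{s\in S}\mu(s)$. If $k$ positive numbers $\mu(s)$ sum to at most one, their reciprocals sum to at least $k^2$. Thus, for each internal node $S$,
$$\sum_{S'\text{ child of }S}f(S')\ \ge\ k^2f(S\cup\{h(S)\})\ \ge\ k^2\eta e^{-b_k}f(S).$$
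Summing over the nodes of depth $d$, we obtain
$$1\ge\big(k^2\eta e^{-b_k}\big)^d\,f(S_0)\ge\big(k^2\eta e^{-b_k}\big)^d\prod_{j<k}\eta e^{-b_j}.$$
The outer inequality holds for every $d$. Therefore $k^2\eta e^{-b_k}\le1$. ∎

## 4 REGULARITY AND COMPUTATION

The qNML criterion has two advantages over eNML: it is regular, and it is quick to evaluate. We now examine what these advantages cost.

### 4.1 No Useful Criterion Has All Four Properties

**Theorem 4.** If a criterion is normalized, score equivalent and regular, then $Q(x\mid y)$ does not depend on $y$. It therefore gives the same score to every graph.

*Proof.* Fix $N$. By Lemma 1(c), $Q$ is partition-based. Let $w$ be a tuple whose rows are all different, and put $u(x)=Q(x\mid w)$. This is a positive distribution on each $\Omega_r$.

Suppose that a column $z$ is constant on the blocks of $\pi(y)$. Appending the columns of $w$ one at a time to $(y,z)$ or to $y$ produces the same partitions. Hence $f(y,z,w)/f(y,z)=f(y,w)/f(y)$. By the symmetry of $f$, this says that
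$$Q(z\mid y)=Q(z\mid y,w)=u(z).$$
So $\rho(y)=f(y)/\prod_iu(y_i)$ does not change when such a $z$ is appended. If $\pi(y)=\pi(y')$, it follows that $\rho(y)=\rho(y,y')=\rho(y')$. Thus $\rho$ is a function of the partition.

Normalization gives $\rho(y)=\sum_{x\in\Omega_2}u(x)\rho(y,x)$. Unless $\pi(y)$ consists of singletons, some $x$ refines it strictly. Cancelling the other terms shows that $\rho(y)$ is a weighted average of values of $\rho$ on strictly finer partitions. By downward induction on the number of blocks, $\rho$ is constant. Hence $Q(x\mid y)=u(x)$. ∎

### 4.2 Regularity Makes the Price Exponential

The conflict remains when exact normalization is dropped.

**Theorem 5.** Consider binary criteria and their prices against fNML.

(a) For $N=2^\ell$ and $m\ge1$, every regular, score equivalent code satisfies
$$\sum_{j<\ell+m}p_j(N)\ \ge\ m\big(N\log2-2\log(N+1)\big)-4N.\tag{9}$$
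In particular, $\max_{j\le k}p_j\ge2^{k-7}/(k+1)$ for all $k\ge15$.

(b) There is a regular, score equivalent code in closed form with $p_k(N)\le2^k\log(8+2\log N)$.

*Proof.* (a) There are $N!$ tuples of $\ell$ binary columns whose rows are all different. One of them, $y$, has $f(y)\le1/N!\le(e/N)^N$. By Lemma 1(b), some column $z$ has $Q(z\mid y)\le2^{-N}$. Let the data $D$ consist of $y$ and $m$ copies of $z$.

First code $y$ and then the copies. Since $L(z\mid y)=1$, regularity forbids any gain from using the earlier copies as parents. Thus
$$f(D)\le f(y)\,Q(z\mid y)^m\le N^{-N}e^N2^{-mN}.$$

Now let fNML code the copies first and then $y$. The maximized likelihoods multiply to $L(D)=N^{-N}$. Each copy has at most two parent blocks, so its penalty is at most $2\log(N+1)$. The column $y_t$ has at most $2^t$ parent blocks. By concavity, its penalty is at most $2^t\log(1+N/2^t)$. Summed over $t\le\ell$, these penalties are at most $N\sum_{i\ge0}2^{-i}(i+1)\log2<3N$. As $f$ is symmetric,
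$$f(D)\ge\exp\Big(-\sum_{j<\ell+m}p_j(N)\Big)\,N^{-N}e^{-3N}(N+1)^{-2m}.$$

Comparing the two bounds gives (9). For $m=8$ and $\ell=k-7\ge8$, the right side of (9) is at least $N$.

(b) The code is given in Appendix C. ∎

Letting $m$ grow in (9) shows that the average price is asymptotically at least $N\log2-2\log(N+1)$. The uniform code, which does not compress at all, has price at most $N\log2$. So for large parent sets, the worst-case loss of a regular, score equivalent code is almost that of ignoring the data.

### 4.3 Fast Evaluation Would Detect Hidden Parent Sets

For bounded table size $q$, eNML can be estimated to any fixed accuracy in randomized polynomial time. If $\mathcal T$ is the set of tuples with given counts, then $Zf(\mathcal T)$ is the expectation of a sum of terms in $[0,1]$, one for each dictionary that the walk visits. These terms can be simulated, and (2) shows that the expectation is at least $N^{-O(q)}$.

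Time polynomial in both $N$ and $k$ is a different matter. Fix constants $c,\varepsilon>0$. In the *junta detection problem* we receive independent examples $(v,z)$, where $v$ is uniform on $\{1,2\}^n$ and $z$ is binary. We must distinguish two cases. In the first, $z$ is uniform and independent of $v$. In the second, $z$ depends on $v$ only through an unknown set $J$ of at most $c\log n$ coordinates, and $H(z\mid v_J)\le\log2-\varepsilon$. The problem includes detecting sparse parities with noise, for which no polynomial-time algorithm is known (see Valiant, 2015).

**Theorem 6.** Suppose that a score equivalent binary code has price $p_k$ polynomial in $k$ against fNML, and that $\log Q(x\mid y)$ can be computed within $\pm1$ in time polynomial in $N$ and $k$. Then junta detection can be solved in time polynomial in $n$, with error probability at most $1/3$.

*Proof.* The score of the complete graph is nearly as high as the fNML score of every ordering. This includes the orderings that begin with the hidden set. Appendix D turns this observation into a test. ∎

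This result is analogous to the link between time-bounded symmetry of information and one-way functions (Longpré and Mocas, 1993).

## 5 CONCLUSION

Score equivalence by itself costs very little. Any regular normalized criterion can acquire it, and stay normalized, for $2\log k+O(1)$ nats per node, and this bound is sharp. In particular, eNML is a consistent, decomposable and score equivalent distribution that nearly matches or improves on the fNML code length for every data set and every graph. In combination with regularity, score equivalence has an exponential price and excludes normalization. This explains the compromises made by qNML.

We do not propose eNML as a practical replacement for qNML. It remains open whether a logarithmic price can be achieved in time polynomial in the sample size and the table size, a possibility that Theorem 6 does not exclude. For fNML itself, the optimal coefficient of $\log k$ under exact normalization is only shown to lie between 1 and 2.

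## Appendix A: Counts under fNML

We prove Lemma 2. Implied constants depend only on $r$.

Within one block, the probability of a count vector $(n_1,\ldots,n_r)$ is proportional to $\prod_vw(n_v)$, where $w(a)=a^ae^{-a}/a!\asymp(a+1)^{-1/2}$. By induction, the $s$-fold convolution satisfies $w^{*s}(m)\asymp(m+1)^{s/2-1}$.

Reveal the counts one value at a time. Fix $v<r$ and condition on the counts of the values below $v$ in every block, assuming that their totals are the prescribed ones. Let $m_j$ be the number of rows left in block $j$, and let $A_j$ be the count of $v$ in that block. The $A_j$ are independent. With $s=r-v\ge1$,
$$P(A_j=a)=\frac{w(a)\,w^{*s}(m_j-a)}{w^{*(s+1)}(m_j)}\lesssim\frac1{\sqrt{(a+1)(m_j-a+1)}}.\tag{10}$$
We need $\sum_jA_j=a_v$, where $u\le a_v\le\sum_jm_j-u$. Order the blocks so that $m_1\ge m_2\ge\cdots$.

If $\sum_{j>1}m_j\le u/2$, condition also on all $A_j$ with $j>1$. The required value of $A_1$ lies in $[u/2,\,m_1-u/2]$. By (10), it has probability $O(1/u)$.

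Otherwise $m_1,m_2\ge u/(2J)$. For $j=1,2$, the bound (10) gives
$$\sum_aP(A_j=a)^2\lesssim\frac{\log(m_j+2)}{m_j+2}\lesssim\frac{J\log(N+2)}u.$$
By the Cauchy–Schwarz inequality, the same bound holds for the probability of any single value of $A_1+A_2$, and hence of $\sum_jA_j$.

Multiplying over $v=1,\ldots,r-1$ proves the lemma. ∎

## Appendix B: fNML reveals the order of its columns

We prove Theorem 3(a). Draw binary columns $y_1,\ldots,y_k$, each from fNML given all earlier ones, and let $F_N$ be their joint law. By the formula for counts in Appendix A, the conditional frequencies converge in law, as $N\to\infty$, to independent $\mathrm{Beta}(\frac12,\frac12)$ variables. Such a variable $\theta$ satisfies
$$\mathbb E\Big(\log\frac\theta{1-\theta}\Big)^2=\pi^2,\qquad\operatorname{Var}(\log\theta)=\frac{\pi^2}3.$$

We first work with the limiting random table. Let $P_t$ be its marginal on the first $t$ variables. For $i\le t$, let $V_i^t$ be the average of $(\log P_t(a)-\log P_t(a'))^2$ over the $2^{t-1}$ pairs of configurations that differ only in coordinate $i$.

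The variable $V_t^t$ has mean $\pi^2$ and variance $O(2^{-t})$. Now let $i<t$. Passing from $t-1$ to $t$ adds to each log ratio a difference of two independent copies of $\log\theta$. Different pairs at level $t-1$ use different Beta variables, and $\log\theta$ has moments of all orders. Given $P_{t-1}$, the increment $V_i^t-V_i^{t-1}$ therefore has mean $2\pi^2/3$ and variance $O(2^{-t}(1+V_i^{t-1}))$. Also $\mathbb EV_i^{t-1}=O(t)$.

Since $\sum_tt^22^{-t}$ converges, Chebyshev's inequality gives an absolute constant $t_0$ with the following property. With probability at least $1/2$, for all $t_0\le t\le k$, the variable $V_t^t$ and all these increments are within $1/2$ of their means. On this event, for $t>t_0$ and $i<t$,
$$V_t^t\le\pi^2+\tfrac12<\tfrac43\pi^2-1\le V_i^t.$$

Let $A$ be the set of tuples with positive empirical tables in which, for every $t>t_0$, the index $t$ is the unique minimizer of $V_i^t$. This is an open condition on the table, so $\liminf_NF_N(A)\ge1/2$. The condition identifies the last column, then the one before it, and so on. Hence, for $k\ge t_0$, the set $A$ has $k!/t_0!$ pairwise disjoint images under permutations of the columns.

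For a score equivalent code, $f$ is symmetric and has total mass at most one. Thus
$$1\ge\frac{k!}{t_0!}\,f(A)\ge\frac{k!}{t_0!}\,e^{-(p_0+\cdots+p_{k-1})}F_N(A).$$
Letting $N\to\infty$ proves the claim with $c=\log(2\,t_0!)$. For $k<t_0$ it holds because the prices of a code against fNML are nonnegative. ∎

## Appendix C: A regular code

We prove Theorem 5(b). Put $\Lambda=8+2\log N$. For a binary $k$-tuple $y$, define
$$f(y)=\frac{\Lambda^{-(2^k-1)}}{(N-1)!}\prod_{B\in\pi(y)}(|B|-1)!\,.$$
This function is symmetric, so $Q(x\mid y)=f(y,x)/f(y)$ is score equivalent. The quotient equals $\Lambda^{-2^k}$ times one factor for each block of $\pi(y)$. For a block of size $m$, the factor is $1$ if $x$ is constant on it. It is $(a-1)!(b-1)!/(m-1)!$ if $x$ has positive counts $a$ and $b$ there.

*It is a code.* Summing the factor of a block over all values of $x$ on the block gives
$$2+\sum_{a=1}^{m-1}\frac m{a(m-a)}\le4+2\log N\le\Lambda,$$
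and there are at most $2^k$ blocks.

*Its price.* Let $\varphi(m)=(m-1)!\,e^m/m^m$. This function is decreasing and lies between $\sqrt{2\pi/m}$ and $e/\sqrt m$. The factor of a nonconstant block is its maximized likelihood times
$$\frac{\varphi(a)\varphi(b)}{\varphi(m)}\ge\varphi(m)\ge\frac1{C(m,2)}.$$
The factor of a constant block equals its maximized likelihood. Hence $Q\ge\Lambda^{-2^k}Q^{\rm f}$.

*It is regular.* The maximized likelihood is monotone in the parent set, so it suffices to add a single parent $z$ with $L(x\mid y,z)=L(x\mid y)$. A block on which $x$ or $z$ is constant contributes the same as before. On any other block, the $2\times2$ table of $(x,z)$ has positive entries $n_{ij}=n_{i\cdot}n_{\cdot j}/m$. The contribution of the block is multiplied by
$$\frac{\varphi(m)\prod_{i,j}\varphi(n_{ij})}{\prod_i\varphi(n_{i\cdot})\prod_j\varphi(n_{\cdot j})}\le\frac{e^5}{4\pi^2}\sqrt{\frac m{n_{11}n_{22}}}<8.$$
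The last step uses $n_{11}n_{22}=n_{12}n_{21}\ge\max_{i,j}n_{ij}\ge m/4$. The new parent also brings an additional factor $\Lambda^{-2^k}\le8^{-2^k}$, which outweighs these gains. ∎

## Appendix D: The reduction from junta detection

We prove Theorem 6. Let $m$ be a constant and $N$ a polynomial in $n$, both chosen below. Take $m$ independent samples of $N$ examples and place them side by side. This gives a matrix $D$ with $N$ rows and $K=m(n+1)$ columns. By adding local scores, we can compute
$$\Delta=\log f(D)+NK\log2$$
within $\pm K$ in polynomial time. We take $N\ge2K$ and report a junta if the computed value exceeds $N$.

In the first case $D$ is uniform, so $\mathbb Ee^\Delta=\sum_Df(D)\le1$. By Markov's inequality, the error probability is at most $e^{-N/2}$.

In the second case, order the columns so that the $b=m(|J|+1)$ relevant columns and labels come first. We bound the fNML score in this order.

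The maximized likelihood of the first $b$ columns is at least their true probability. The logarithm of that probability has mean at least $-Nb\log2+m\varepsilon N$ and variance $O(mN)$. With probability $1-o(1)$, it is therefore at least $-Nb\log2+(m\varepsilon-1)N$. The total penalty of these columns is at most $2^b\log(N+1)$.

The remaining columns are uniform and independent of all others. On a singleton block, fNML agrees with the uniform distribution. On a block of size $s\ge2$, it loses at most $\log(s+1)\le s(s-1)$ against the uniform distribution.

Consider a block of size $a$ formed by the first $b$ columns. After $t$ further columns, the sum of $\log(s+1)$ over its sub-blocks of size $s\ge2$ is at most $2^t\log(1+a/2^t)$. Counting pairs of rows shows that its mean is also at most $a^22^{-t}$. Using the first bound for $2^t\le a$ and the second otherwise, the mean total over all $t$ is at most $c_0a$ for an absolute constant $c_0$. By Markov's inequality, the remaining columns together lose at most $10c_0N$ with probability at least $0.9$.

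Since $f$ is symmetric, with probability at least $0.9-o(1)$ we have
$$\Delta\ge(m\varepsilon-1-10c_0)N-2^b\log(N+1)-\sum_{j<K}p_j.$$
Choose $m\ge(4+10c_0)/\varepsilon$. Both $2^b$ and $\sum_{j<K}p_j$ are then polynomial in $n$. For a sufficiently large polynomial $N$ we obtain $\Delta\ge2N$, and the test reports a junta. ∎
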